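# AN ELEMENTARY CONVERGENCE PROOF FOR PRINCIPAL COMPONENT FLOWS

Claude

*Autonomous unpublished manuscript*

A short, self-contained proof is given of the theorem of Yoshizawa, Helmke and Starkov that every solution of the Oja-Brockett flow converges to a single equilibrium point. Arbitrary initial conditions and repeated eigenvalues are allowed. A commutator estimate reduces the problem to the case of one unit, where it is settled by a scalar computation. The argument also yields an exponential rate and applies to the weighted subspace flow.

**Keywords:** principal component analysis, Oja-Brockett flow, gradient flows, global convergence

## 1. Introduction

Learning rules for principal component analysis are commonly studied through their averaged differential equations. For a single neuron and a covariance matrix $A$, this gives the one-unit flow $\dot x=(I-xx^\top)Ax$ of Oja (1982). For $k$ neurons and a weight matrix $D$, one obtains the *Oja-Brockett flow*

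$$\dot X=AXD-XDX^\top AX,\qquad X\in\mathbb R^{n\times k}, \tag{1}$$

studied by Xu (1993). On orthogonal matrices it is the flow of Brockett (1991). For $D=I_k$ it is the subspace flow of Oja (1989), whose convergence was proved by Yan *et al.* (1994).

The general convergence theorem is due to Yoshizawa *et al.* (2001, Thm. 1). They showed that (1) is a gradient flow with bounded solutions, so that every solution approaches the set of equilibria. The difficulty is that this set contains continua when $A$ or $D$ has repeated eigenvalues, and a solution might drift along them. They excluded this by the theorem of Łojasiewicz (1983), which rests on his gradient inequality for arbitrary real analytic functions.

A second approach starts from the geometry of the equilibria. On the Stiefel manifold $X^\top X=I_k$, Liu *et al.* (2015) proved a gradient inequality with exponent $1/2$ for Brockett's cost function. They describe the critical set and estimate the distance to it, block by block along the eigenspaces of $A$ and $D$. On the whole of $\mathbb R^{n\times k}$, Yoshizawa (2026, Sec. 27) classified the equilibria of (1) for arbitrary multiplicities and showed that they form normally hyperbolic Morse-Bott manifolds. Exponential convergence then follows from the general gradient inequality for Morse-Bott functions, see (Feehan, 2018). We therefore make no claim of novelty for the rate.

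Our contribution is a simpler proof. It requires no theory of analytic functions, no classification of equilibria, no Hessian and no estimate of the distance to the critical set. After a linear change of variables, the columns of the state are orthogonal up to an error of the size of the velocity. The cost function therefore splits into $k$ one-unit cost functions, with a quadratic error, and each of these can be estimated directly. Beyond calculus and the existence theorem for differential equations, only the spectral theorem for symmetric matrices is used.

Two ingredients are borrowed. The change of variables occurs in the proof of Lemma 1 of Yoshizawa *et al.* (2001), and the resulting Euclidean gradient flow is stated in (Yoshizawa, 2026, Thm. 36.1). The final passage from a gradient inequality to convergence is the classical one of Polyak (1963) and Łojasiewicz (1983). Both steps are carried out in full below.

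## 2. Global Convergence of the Oja-Brockett Flow

Let $1\le k\le n$, and let $A\in\mathbb R^{n\times n}$ and $D\in\mathbb R^{k\times k}$ be symmetric and positive definite. We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The substitution $Y=A^{1/2}XD^{1/2}$ turns (1) into

$$\dot Y=G(Y):=AYD-YY^\top Y. \tag{2}$$

The cost function

$$f(Y):=\tfrac14\|Y^\top Y\|^2-\tfrac12\operatorname{tr}(Y^\top AYD)$$

has derivative $\mathrm df(Y)\Omega=-\operatorname{tr}(\Omega^\top G(Y))$, so (2) is its negative gradient flow. Since $\|Y^\top Y\|^2\ge\|Y\|^4/k$, we have $f(Y)\to\infty$ as $\|Y\|\to\infty$.

Let $Y$ range over a fixed bounded set $\mathcal B\subset\mathbb R^{n\times k}$, and put

$$S:=Y^\top Y,\qquad \varepsilon:=\|G(Y)\|.$$

The symbol $O(\eta)$ denotes a quantity of norm at most $C\eta$, where $C$ depends only on $A$, $D$ and $\mathcal B$. We do not assume that $\varepsilon$ is small. The orthonormal bases used below depend on $Y$, but this does not affect the constants, as the norm is orthogonally invariant.

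**Lemma 1.** $SD^{-1}-D^{-1}S=O(\varepsilon)$.

*Proof.* By the definition of $G$,

$$Y^\top AY-S^2D^{-1}=Y^\top G(Y)D^{-1}=O(\varepsilon).$$

Write this in an orthonormal eigenbasis of $S$, with eigenvalues $s_i\ge0$, and let $b_{ij}$ be the entries of $D^{-1}$ in that basis. The matrix $Y^\top AY$ is symmetric and satisfies $Y^\top AY\ge\lambda_{\min}(A)S$. Hence the diagonal and the skew-symmetric part give, respectively,

$$s_i=O(s_i^2+\varepsilon),\qquad (s_i^2-s_j^2)\,b_{ij}=O(\varepsilon). \tag{3}$$

We have to bound $w:=|(s_i-s_j)b_{ij}|$, and may assume that $s_i>s_j$. Then $w/s_i\le|b_{ij}|=O(1)$, and $ws_i\le w(s_i+s_j)=O(\varepsilon)$ by the second relation in (3). Multiplying the first relation by $w/s_i$, we obtain

$$w=O\left(ws_i+\varepsilon\, w/s_i\right)=O(\varepsilon).\qquad\blacksquare$$

Next we treat a single unit. Consider the finite set

$$\Lambda:=\{0\}\cup\{\lambda\mu;\ \lambda\text{ an eigenvalue of }A,\ \mu\text{ an eigenvalue of }D\},$$

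and let $\delta>0$ be the least distance between two of its points. The following is a variant of the familiar fact that the error of a Rayleigh quotient is quadratic in the residual, cf. (Kato, 1949).

**Lemma 2.** *Let $T=T^\top>0$ have its eigenvalues in $\Lambda$. For $y\in\mathbb R^n$ put $s:=\|y\|^2$ and $r:=Ty-sy$, and let $c$ be a point of $\Lambda$ nearest to $s$. Then*

$$\left|\tfrac14\|y\|^4-\tfrac12y^\top Ty+\tfrac14c^2\right|\le\frac{5}{2\delta}\,\|r\|^2.$$

*Proof.* The expression to be estimated equals

$$\tfrac14(s-c)^2-\tfrac12\,y^\top(T-cI)y.$$

Let $d$ be the distance from $s$ to the spectrum of $T$, so that $\|r\|^2\ge sd^2$. We have $|s-c|\le\min(s,d)$ by the choice of $c$, and $s+d\ge\delta$ because every eigenvalue of $T$ is at least $\delta$. Thus

$$\delta(s-c)^2\le(s+d)\min(s,d)^2\le2sd^2\le2\|r\|^2.$$

Every eigenvalue $\tau$ of $T$ satisfies $|\tau-c|\le|\tau-s|+|s-c|\le2|\tau-s|$. As $\tau,c\in\Lambda$, it follows that $\delta|\tau-c|\le(\tau-c)^2\le4(\tau-s)^2$. Expanding $y$ in an orthonormal eigenbasis of $T$ gives

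$$\delta\,|y^\top(T-cI)y|\le4\|r\|^2.$$

These two bounds prove the lemma. ∎

Together, the lemmas show that wherever the gradient is small, the value of $f$ is close to the finite set

$$\mathcal V:=\left\{-\tfrac14(c_1^2+\cdots+c_k^2);\ c_1,\dots,c_k\in\Lambda\right\}.$$

There is no need to know which points of $\mathcal V$ are critical values.

**Proposition 1.** $\operatorname{dist}(f(Y),\mathcal V)=O(\varepsilon^2)$.

*Proof.* In each eigenspace of $D$, choose an orthonormal basis that diagonalizes the quadratic form $v\mapsto\|Yv\|^2$. This gives an orthonormal basis $v_1,\dots,v_k$ of $\mathbb R^k$ with $Dv_j=\mu_jv_j$. Put $y_j:=Yv_j$, and let $i\ne j$. If $\mu_i=\mu_j$, then $y_i^\top y_j=0$ by construction. If $\mu_i\neq\mu_j$, we use Lemma 1:

$$(\mu_j^{-1}-\mu_i^{-1})\,y_i^\top y_j=v_i^\top(SD^{-1}-D^{-1}S)v_j=O(\varepsilon).$$

In both cases $y_i^\top y_j=O(\varepsilon)$. Since $\|S\|^2=\sum_{i,j}(y_i^\top y_j)^2$ and $YY^\top=\sum_iy_iy_i^\top$, we obtain

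$$f(Y)=\sum_{j=1}^k\left(\tfrac14\|y_j\|^4-\tfrac12\mu_j\,y_j^\top Ay_j\right)+O(\varepsilon^2) \tag{4}$$

and

$$\mu_jAy_j-\|y_j\|^2y_j=G(Y)v_j+\sum_{i\ne j}(y_i^\top y_j)\,y_i=O(\varepsilon). \tag{5}$$

By (5) and Lemma 2 with $T=\mu_jA$, the $j$-th summand in (4) equals $-c_j^2/4+O(\varepsilon^2)$ for some $c_j\in\Lambda$. ∎

We are now ready to prove the theorem of Yoshizawa *et al.* (2001), together with the rate.

**Theorem 1.** *(i) For every $X(0)\in\mathbb R^{n\times k}$, the solution $X(t)$ of (1) is defined on $[0,\infty)$ and tends to a single equilibrium point $X_\infty$ as $t\to\infty$. The convergence is exponential.*

*(ii) A matrix $X_\infty$ is an equilibrium point of (1) if and only if*

$$AX_\infty D=X_\infty DX_\infty^\top AX_\infty, \tag{6}$$

*and in that case*

$$X_\infty^\top AX_\infty\,(X_\infty^\top X_\infty-I_k)=0. \tag{7}$$

*Proof.* (i) It suffices to consider (2). Along a solution, $\frac{\mathrm d}{\mathrm dt}f(Y)=-\|\dot Y\|^2$. Hence $Y(t)$ remains in the compact set $\mathcal B:=\{Y;\ f(Y)\le f(Y(0))\}$ and is defined for all $t\ge0$, and $f(Y(t))$ decreases to a finite limit $f_\infty$. Put $h(t):=f(Y(t))-f_\infty\ge0$.

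Since $\mathcal V$ is finite, for all large $t$ no point of $\mathcal V$ is closer to $f(Y(t))$ than $f_\infty$ is. For such $t$, Proposition 1 gives

$$h\le\operatorname{dist}(f(Y),\mathcal V)\le C\|G(Y)\|^2=-C\dot h \tag{8}$$

with a constant $C>0$. Thus $h(t)\le C'e^{-t/C}$ for some $C'$. By the Cauchy-Schwarz inequality,

$$\int_t^{t+1}\|\dot Y\|\le\left(\int_t^{t+1}\|\dot Y\|^2\right)^{1/2}\le h(t)^{1/2}. \tag{9}$$

Summing over $t,t+1,t+2,\dots$ shows that $\int_t^\infty\|\dot Y\|$ is finite and decays exponentially in $t$. So $Y(t)$ converges exponentially to a limit $Y_\infty$. Finally, $\dot Y$ is integrable and tends to $G(Y_\infty)$, whence $G(Y_\infty)=0$.

(ii) Equation (6) says that the right-hand side of (1) vanishes. Let $X$ satisfy it, and put $M:=X^\top AX$. By Lemma 1 with $\varepsilon=0$, the matrix $S=D^{1/2}MD^{1/2}$ commutes with $D$, and hence so does $M$. Then (6) reads $AXD=XMD$, i.e., $X^\top A=MX^\top$. Multiplying by $X$ on the right gives $M=MX^\top X$, which is (7). ∎

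**Remark 1.** The original derivation of (7) uses LaSalle's principle and the inequality $MD+DM\ge0$ for arbitrary $X$. This inequality can fail. For $A=I_2$, $D=\operatorname{diag}(2,1)$ and $X=\left[\begin{smallmatrix}1&1\\0&0\end{smallmatrix}\right]$, the matrix $MD+DM=\left[\begin{smallmatrix}4&3\\3&2\end{smallmatrix}\right]$ has determinant $-1$. The proof of (ii) above avoids this step.

## 3. Extension to the Weighted Subspace Flow

The same estimate applies to the flow

$$\dot X=AX-XX^\top AXD \tag{10}$$

of Oja *et al.* (1992). Its convergence is stated in (Yoshizawa *et al.*, 2001, Thm. 3).

**Theorem 2.** *Let $A$ and $D$ be symmetric and positive definite. Every solution of (10) is defined on $[0,\infty)$ and tends exponentially to a single equilibrium point.*

*Proof.* Define $f$, $G$ and $\mathcal V$ as in Section 2, with $D^{-1}$ in place of $D$. For $Y:=A^{1/2}X$, equation (10) becomes $\dot Y=G(Y)D$. Therefore

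$$-\frac{\mathrm d}{\mathrm dt}f(Y)=\operatorname{tr}\left(G(Y)DG(Y)^\top\right).$$

The right-hand side is at least $\lambda_{\min}(D)\|G(Y)\|^2$, and also at least $\|\dot Y\|^2/\lambda_{\max}(D)$. Thus $f$ decreases along solutions, the estimates (8) and (9) hold up to constant factors, and the proof of Theorem 1(i) applies. ∎

## References

Brockett R.W. (1991): *Dynamical systems that sort lists, diagonalize matrices and solve linear programming problems.* — Lin. Algebra Appl., Vol.146, pp.79–91.

Feehan P.M.N. (2018): *On the Morse-Bott property of analytic functions on Banach spaces with Łojasiewicz exponent one half.* — arXiv:1803.11319.

Kato T. (1949): *On the upper and lower bounds of eigenvalues.* — J. Phys. Soc. Japan, Vol.4, pp.334–339.

Liu H., Wu W. and So A.M.-C. (2015): *Quadratic optimization with orthogonality constraints: Explicit Łojasiewicz exponent and linear convergence of line-search methods.* — arXiv:1510.01025.

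Łojasiewicz S. (1983): *Sur les trajectoires du gradient d'une fonction analytique.* — Seminari di Geometria, Bologna, pp.115–117.

Oja E. (1982): *A simplified neuron model as a principal component analyzer.* — J. Math. Biol., Vol.15, No.3, pp.267–273.

Oja E. (1989): *Neural networks, principal components, and subspaces.* — Int. J. Neural Syst., Vol.1, pp.61–68.

Oja E., Ogawa H. and Wangviwattana J. (1992): *Principal component analysis by homogeneous neural networks, Parts I and II.* — IEICE Trans. Inf. Syst., Vol.E75-D, No.3, pp.366–382.

Polyak B.T. (1963): *Gradient methods for the minimisation of functionals.* — USSR Comput. Math. Math. Phys., Vol.3, No.4, pp.864–878.

Xu L. (1993): *Least mean square error reconstruction principle for self-organizing neural nets.* — Neural Netw., Vol.6, No.5, pp.627–648.

Yan W.Y., Helmke U. and Moore J.B. (1994): *Global analysis of Oja's flow for neural networks.* — IEEE Trans. Neural Netw., Vol.5, No.5, pp.674–683.

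Yoshizawa S. (2026): *Singularities of the Oja–Brockett flow.* — arXiv:2612.14647.

Yoshizawa S., Helmke U. and Starkov K. (2001): *Convergence analysis for principal component flows.* — Int. J. Appl. Math. Comput. Sci., Vol.11, No.1, pp.223–236.
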